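\documentclass[11pt,oneside]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\sA}{\mathsf{A}}

\title{The maximum likelihood estimator for partially observed SDEs with fractional Brownian motion under small noise asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

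\begin{document}
\maketitle

\begin{abstract}
We estimate the drift parameter of a rough differential equation with small multiplicative fractional noise. The Hurst indices lie in $(1/4,1)$ and differ by less than $1/2$. The diffusion matrix need not be square or have commuting columns, some coordinates may be hidden, and the others are observed either continuously or on any grid with vanishing mesh. We prove that the model is locally asymptotically normal and that the exact maximum likelihood estimator is asymptotically normal, has uniformly Gaussian tails and is asymptotically efficient. The Fisher information is the value of a linear--quadratic control problem. We also give an explicit efficient estimator.
\end{abstract}

\section{Introduction}

Consider the $d$-dimensional rough differential equation
\begin{equation}\label{SDE}
X^{\e,\theta}_t=x_0^\theta+\int_0^tb(X_s^{\e,\theta},\theta)\,ds+\e\int_0^t\sigma(X_s^{\e,\theta})\,dB_s,\qquad t\in[0,T].
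\end{equation}
The unknown parameter $\theta$ belongs to a bounded open convex set $\Theta\subset\R^m$. The noise level $\e\in(0,1]$ and the functions $b$, $\sigma$ and $\theta\mapsto x_0^\theta$ are known. The components of $B=(B^1,\dots,B^r)$ are independent fractional Brownian motions with known Hurst indices $H_i\in(0,1)$. With $H_-=\min_iH_i$ and $H_+=\max_iH_i$, we assume throughout that
\begin{equation}\label{Hurst}
H_->1/4,\qquad H_+-H_-<1/2 .
\end{equation}
Let $\pi$ be the projection onto the first $k$ coordinates, $1\le k\le d$. The data are the values of $Y^{\e,\theta}=\pi X^{\e,\theta}$ on a nonempty closed set $\TT_\e\subset[0,T]$ such that
\begin{equation}\label{mesh}
\lim_{\e\to0}\ \sup_{t\in[0,T]}\operatorname{dist}(t,\TT_\e)=0 .
\end{equation}
No rate is required in \eqref{mesh}. Complete continuous observation is the case $k=d$, $\TT_\e=[0,T]$. We study the maximum likelihood estimator (MLE) as $\e\to0$.

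For Brownian noise the basic reference is Kutoyants \cite{Kut}, whose Chapter 6 treats linear partially observed systems and some generalizations by filtering. Kutoyants and Zhou \cite{KZ} constructed efficient one-step estimators for linear systems. For nonlinear systems, James and Le Gland \cite{JL} proved consistency of the MLE, and Picard \cite{Pic} analysed the extended Kalman filter.

For fractional noise, local asymptotic normality in large time was studied in additive models by Liu, Nualart and Tindel \cite{LNT} and by Chiba \cite{Chi}. Amorino, Coutin and Marie \cite{ACM} estimate the drift from independent copies of an equation with multiplicative noise and $H>1/3$. In the small noise regime, Nakajima and Shimizu treated likelihood estimation for additive noise \cite{NS1} and for multiplicative noise with $H>1/2$ \cite{NS2}. Discrete observations are considered in \cite{NNS} by least squares, and by Gloter and Yoshida \cite{GY} for the related class of stochastic Volterra equations.

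The closest work is Nakajima \cite{Nak}. Its Theorem 2 gives asymptotic normality and convergence of polynomial moments for a likelihood type estimator, under complete continuous observation, when all $H_i\in(1/3,1/2)$ and $\sigma$ is an invertible square matrix. The estimator is obtained by reconstructing the driving signal from the data, which is done there under a commutativity condition on the columns of $\sigma$. It is identified with the MLE under a further sublinear growth condition on the drift.

Theorem \ref{main} below contains that result (see Remark \ref{compare}). It removes the commutativity and sublinear growth conditions and covers the range \eqref{Hurst}. It allows hidden coordinates, discrete data, and diffusion matrices that are not square or are degenerate. It also strengthens the conclusion to Gaussian tail bounds, convergence of exponential moments and asymptotic minimax efficiency. We are not aware of an earlier theorem of this kind for nonlinear partially observed systems with small fractional noise.

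In this generality the driving signal cannot be reconstructed, and the likelihood has no closed form. We build instead a family of adapted shifts of $B$, each of which changes the parameter and leaves the observed path unchanged. The likelihood ratio is the conditional expectation of the Girsanov density of any one of them. We then show that the shifts can be chosen to approach a deterministic control of least energy, whose Girsanov density is asymptotically a function of the data. Coupling by a change of measure is a known device, see \cite{ATW}. Likelihood ratios under loss of information were studied by Le Cam and Yang \cite{LY}. The passage from likelihood ratios to the MLE follows Ibragimov and Has'minskii \cite{IH}, and our moment bounds rest on the method of Cass, Litterer and Lyons \cite{CLL}.

Section 2 collects facts on rough paths and fractional Brownian motion. Section 3 contains a priori estimates for \eqref{SDE}. In Section 4 we construct the likelihood and the estimators and state the main results, which are proved in Sections 5 and 6.

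\section{Preliminaries}

\begin{notation}
For a path $f$ we put $f_{s,t}=f_t-f_s$ and write $\dot f$ for its derivative. The supremum norm on $[0,T]$ is $|f|_0$, and $|f|_\gamma=|f|_0+\sup_{s\ne t}|f_{s,t}|/|t-s|^\gamma$ for $\gamma\in(0,1)$. The $q$-variation on an interval $I$ is $\|f\|_{q;I}$, and $I$ is omitted if $I=[0,T]$. A star denotes the transpose or adjoint. Positive constants $c,C$ may change from line to line and do not depend on $\e$, on $\theta\in\bar\Theta$ or on the sample path.
\end{notation}

By \eqref{Hurst} we can fix $p\in(2,4)$, $\alpha=1/p$ and $q\in(1,2)$ with
\[
H_+-\tfrac12<\alpha<H_-,\qquad \tfrac1q<H_-+\tfrac12,\qquad \tfrac1p+\tfrac1q>1,
\]
and with $p<3$ if $H_->1/3$. If $H_+\le1/2$ we set $\beta=0$. Otherwise we fix $\beta\in(H_+-1/2,\alpha)$.

Our reference for rough paths is \cite{FV}. For a geometric $p$-rough path $\bw$ above a path $w$ in $\R^r$, let $\|\bw\|_{p;I}$ be its homogeneous $p$-variation and $\e\bw$ its dilation. Put $[\bw]_\alpha=\sup_{s<t}\|\bw\|_{p;[s,t]}/(t-s)^\alpha$. Let $N(\bw)\ge1$ be the least number of intervals in a partition of $[0,T]$ on each of which $\|\bw\|_{p;I}\le1$. Since $\|\bw\|^p_{p;I}$ is continuous and superadditive in $I$, we have $N(\bw)\le1+\|\bw\|_p^p$. The translation $T_h\bw$ by a continuous path $h$ of finite $q$-variation is continuous in $(\bw,h)$ and satisfies
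\begin{equation}\label{transl}
\|T_h\bw\|_{p;I}\le C\big(\|\bw\|_{p;I}+\|h\|_{q;I}\big),
\end{equation}
see \cite[Section 9.4]{FV} and \cite[Lemma 3.1]{CLL}.

Let $C_b^n$ be the space of functions that are bounded and continuous together with their derivatives up to order $n$. For $f\in C_b^{\lfloor p\rfloor+1}$, with norm $\|f\|$, and a $C^1$ path $A$ with $A_0=0$, the equation
\begin{equation}\label{RDE}
dX=dA+f(X)\,d\bw
\end{equation}
is the rough differential equation driven by the Young pairing of $\bw$ and $A$.

\begin{prop}\label{stab}
Equation \eqref{RDE} has a unique solution for each initial value. The solution is continuous in $(\bw,A)$, from the $p$-variation and $1$-variation topologies to the uniform topology. Let $X$ and $X'$ be solutions for $(A,f)$ and $(A',f')$ with the same $\bw$, let $I=[s,t]$, and put $\varpi=\|\bw\|_{p;I}+\|A\|_{1;I}+\|A'\|_{1;I}$. If $\varpi,\|f\|,\|f'\|\le M$, then
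\begin{align}
|X_{s,t}|&\le C_M\big(\|\bw\|_{p;I}+\|A\|_{1;I}\big),\label{R1}\\
|X_{s,t}-X'_{s,t}|&\le C_M\big(\varpi|X_s-X_s'|+\varpi\|f-f'\|+\|A-A'\|_{1;I}\big).\label{R2}
\end{align}
\end{prop}

\begin{proof}
This is \cite[Theorems 10.14 and 10.26]{FV} applied to the Young pairings. To obtain the form \eqref{R2}, put $a=\|A-A'\|_{1;I}$ and use on subintervals $J\subset I$ the control
\[
\mu(J)=\|\bw\|_{p;J}^p+\|A\|_{1;J}^p+\|A'\|_{1;J}^p+(\varpi/a)^p\|A-A'\|_{1;J}^p,
\]
without the last term if $a=0$. At level $i$, the two pairings have increments at most $C\mu(J)^{i/p}$, and these differ by at most $C(a/\varpi)\mu(J)^{i/p}$. Theorem 10.26 of \cite{FV} then bounds the left side of \eqref{R2} by $C_M(|X_s-X'_s|+\|f-f'\|+a/\varpi)\mu(I)^{1/p}$, and $\mu(I)^{1/p}\le C\varpi$.
\end{proof}

We take $B(\omega)=\omega$ on the space $\Omega$ of continuous paths in $\R^r$ starting at $0$, with law $P$ and the completed natural filtration. The next statement follows from \cite[Theorems 15.33 and 15.42]{FV}; the construction goes back to \cite{CQ}.

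\begin{prop}\label{lift}
Along a suitable deterministic sequence of partitions with vanishing mesh, the canonical lifts of the piecewise linear interpolations of $B$ converge almost surely in $p$-variation to a geometric rough path $\bB$. Moreover $E\exp(c[\bB]_\alpha^2)<\infty$ for some $c>0$.
\end{prop}

Let $\Omega_0$ be the set on which this convergence holds and $[\bB]_\alpha<\infty$. If two elements of $\Omega_0$ agree on $[0,t]$, so do their lifts.

Let $\cH$ be the Cameron--Martin space of $B$. We write $I_{0+}^a$ for the Riemann--Liouville integral of order $a$, which is the identity if $a=0$ and a fractional derivative if $a<0$. The following facts are taken from \cite{DU,NO,FVemb}.

\begin{prop}\label{CM}
\begin{enumerate}[(i)]
\item $\cH=\bigoplus_iI_{0+}^{H_i+1/2}(L^2[0,T])$ with equivalent norms, and $|h|_\alpha+\|h\|_q\le C\|h\|_\cH$.
\item There are a Brownian motion $W$ generating the filtration of $B$ and a deterministic kernel $K$ such that $B_t=\int_0^tK(t,s)\,dW_s$. The map $(K\varphi)_t=\int_0^tK(t,s)\varphi_s\,ds$ is an isometry of $L^2([0,T],\R^r)$ onto $\cH$.
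\item If $h\in C^1$, $h_0=0$ and $|\dot h|_\beta<\infty$, then $h\in\cH$ and, with constants $d_{H_i}>0$,
\[
(K^{-1}h)^i_t=d_{H_i}^{-1}\,t^{H_i-1/2}I_{0+}^{1/2-H_i}\big[(\cdot)^{1/2-H_i}\dot h^i\big](t).
\]
\end{enumerate}
\end{prop}

The last expression depends only on $h|_{[0,t]}$ and is at most $Ct^{1/2-H_i}|\dot h|_\beta$ in absolute value. For $H_i<1/2$ this is a Beta integral. For $a=H_i-1/2>0$ it follows from $\beta>a$ and the formula
$\Gamma(1-a)I_{0+}^{-a}f(t)=t^{-a}f_t+a\int_0^tf_{s,t}(t-s)^{-1-a}ds$. Hence
\begin{equation}\label{CMbound}
\|h\|_\cH\le C|\dot h|_\beta .
\end{equation}
For $h\in\cH$ put $\mathcal I(h)=\int_0^T(K^{-1}h)^*dW$ and $\cE(h)=\exp(\mathcal I(h)-\frac12\|h\|_\cH^2)$. The map $\cE:\cH\to L^1(P)$ is continuous.

The embedding in (i) also holds for a slightly smaller $q$. So the interpolations of $h\in\cH$ converge to $h$ in $q$-variation, as do those of a $C^1$ path. For such $h$, continuity of translation gives
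\begin{equation}\label{shift}
\bB(\omega+h)=T_h\bB(\omega)\qquad\text{if }\omega,\ \omega+h\in\Omega_0 .
\end{equation}
Together with \eqref{transl}, it also shows that $\Omega_0$ is invariant under shifts by $C^1$ paths starting at $0$.

\begin{lemma}\label{greedy}
$E\exp(aN(\bB))<\infty$ for every $a>0$.
\end{lemma}

\begin{proof}
We recall the argument of \cite{CLL}, which does not need equal Hurst indices. Choose $M$ such that $\mathcal K=\{\omega\in\Omega_0:\|\bB(\omega)\|_p\le M\}$ has probability at least $1/2$. By Borell's inequality, outside a set of probability $e^{-R^2/2}$ every $\omega\in\Omega_0$ equals $\omega'+h$ with $\omega'\in\mathcal K$ and $\|h\|_\cH\le R$. There are $N(\bB(\omega))-1$ nonoverlapping intervals $I$ with $\|\bB(\omega)\|_{p;I}=1$. By \eqref{transl} and \eqref{shift}, each of them satisfies $\|\bB(\omega')\|_{p;I}\ge c$ or $\|h\|_{q;I}\ge c$. Superadditivity gives $N(\bB(\omega))\le C(1+M^p+R^q)$. Since $q<2$, the claim follows.
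\end{proof}

\section{A priori estimates}

We make the following assumptions on the coefficients.

\begin{assumption}\label{A1}
The function $b$ is $C^1$ on $\R^d\times\bar\Theta$, with $|\nabla_xb|\le C$ and $|\nabla_\theta b|\le C(1+|x|^\nu)$ for some $\nu\ge0$. If $H_+>1/2$, then $b$ is also $C^2$ and its second derivatives are bounded by $C(1+|x|^\nu)$. The map $\theta\mapsto x_0^\theta$ is $C^1$ on $\bar\Theta$, and $\pi x_0^\theta$ does not depend on $\theta$.
\end{assumption}

\begin{assumption}\label{A2}
The function $\sigma:\R^d\to\R^{d\times r}$ belongs to $C_b^3$ if $H_->1/3$, and to $C_b^4$ otherwise.
\end{assumption}

\begin{definition}
A continuous path $X$ solves
\begin{equation}\label{RDEdrift}
dX=F(t,X)\,dt+f(X)\,d\bw
\end{equation}
if it solves \eqref{RDE} with $A_t=\int_0^tF(s,X_s)\,ds$. Equation \eqref{SDE} is understood in this sense, with $\bw=\e\bB(\omega)$ and $\omega\in\Omega_0$.
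\end{definition}

For $p<3$ this is the usual notion based on controlled paths. Unbounded drifts are studied in \cite{RS}. We need the following version, whose bound is linear in $N(\bw)$.

\begin{lemma}\label{wp}
Let $f\in C_b^{\lfloor p\rfloor+1}$. Let $F$ be continuous, locally Lipschitz in $x$ uniformly in $t$, and such that $|F(t,x)|\le M(1+|x|)$. Then \eqref{RDEdrift} has a unique solution. It is a Borel, nonanticipative function of $\bw$, and
\begin{equation}\label{sup}
|X|_0\le C_{M,f}\big(|X_0|+N(\bw)\big).
\end{equation}
For $h\in C^1$, the solution with drift $F$ and driver $T_h\bw$ equals the solution with drift $F+f\dot h$ and driver $\bw$.
\end{lemma}

\begin{proof}
Map a path $X$ to the solution of \eqref{RDE} with $A=\int_0^\cdot F(s,X_s)ds$. By \eqref{R1} and \eqref{R2}, on a short interval this map is a contraction of the uniform ball of radius $1$ about $X_0$. The length of the interval can be chosen uniformly over initial times and bounded sets of initial values.

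Given a solution on $[0,t]$, divide $[0,t]$ into at most $N(\bw)+\|A\|_{1;[0,t]}+1$ intervals on which both $\|\bw\|_p$ and $\|A\|_1$ are at most $1$. Summing \eqref{R1} gives
\[
|X_t|\le|X_0|+CN(\bw)+CM\int_0^t(1+|X_s|)\,ds .
\]
Gronwall's lemma yields \eqref{sup} and global existence. Uniqueness implies that the solution is nonanticipative. By Proposition \ref{stab} the solution map has a closed graph in a product of Polish spaces, so it is Borel.

Finally, let $X$ be the solution with driver $T_h\bw$, and $A$ its integrated drift. Let $w^n$ be smooth paths whose lifts converge to $\bw$. The solutions of $dX^n=dA+f(X^n)\,d(w^n+h)$ converge uniformly to $X$. They solve \eqref{RDE} with driver $w^n$ and with $A+\int f(X^n)dh$ in place of $A$. The latter paths converge in $1$-variation to $A+\int f(X)dh$, and Proposition \ref{stab} gives the last assertion.
\end{proof}

Integrals of $C^1$ functions against continuous paths are defined by integration by parts.

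\begin{lemma}\label{expand}
Let $X$ solve \eqref{RDE} with $f=\sigma$, $\|\bw\|_p\le1$ and $\|A\|_1\le M$. Then
\[
\Big|X-X_0-A-\int_0^\cdot\sigma(X_0+A_s)\,dw_s\Big|_0\le C_M\|\bw\|_p^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\kappa=\|\bw\|_p>0$. Put $\hat\bw=\kappa^{-1}\bw$, and for $z\in\{0,\kappa\}$ consider the system
\[
dX^z=dA+z\sigma(X^z)\,d\hat\bw,\qquad dU^z=\sigma(X^z)\,d\hat\bw,\qquad (X_0^z,U_0^z)=(X_0,0).
\]
Then $X=X^\kappa=X_0+A+\kappa U^\kappa$ and $\kappa U^0=\int\sigma(X_0+A)\,dw$. Indeed, these identities hold for smooth drivers and pass to the limit. The vector fields of the two systems differ by at most $C\kappa$ in norm, so \eqref{R2} gives $|U^\kappa-U^0|_0\le C_M\kappa$.
\end{proof}

Let $x^\theta$ solve $\dot x=b(x,\theta)$ with initial value $x_0^\theta$. Put $y^\theta=\pi x^\theta$ and $J_t^\theta=\nabla_xb(x_t^\theta,\theta)$. For $w\in\Omega$ define $\zeta=\zeta_\theta(w)$ and $G_\theta w$ by
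\begin{equation}\label{lin}
\zeta_t=\int_0^tJ_s^\theta\zeta_s\,ds+\int_0^t\sigma(x_s^\theta)\,dw_s,\qquad G_\theta w=\pi\zeta_\theta(w).
\end{equation}
The linear map $\zeta_\theta$ is bounded for $|\cdot|_0$ and for $|\cdot|_\alpha$. As an operator for $|\cdot|_0$ it is continuous in $\theta$. The map $\theta\mapsto x^\theta$ is $C^1$ with values in $C([0,T],\R^d)$.

\begin{lemma}\label{small}
Let Assumptions \ref{A1} and \ref{A2} hold and put $\kappa=\e\|\bB\|_p$. Then
\[
|X^{\e,\theta}-x^\theta|_0\le C(\kappa+\kappa^p).
\]
There is a deterministic function $\chi$ with $\chi(0+)=0$ such that, for $\kappa\le1$ and $\theta\in\bar\Theta$,
\[
|X^{\e,\theta}-x^\theta-\e\zeta_\theta(B)|_0\le\kappa\chi(\kappa).
\]
If $b$ is $C^2$, one can take $\chi(\kappa)=C\kappa$.
\end{lemma}

\begin{proof}
We omit the superscripts. For $\kappa>1$ use \eqref{sup} and $N(\e\bB)\le1+\kappa^p$. Let $\kappa\le1$. By \eqref{sup}, $|X|_0\le C$, so $a=x_0+\int_0^\cdot b(X_s,\theta)ds$ is bounded in $C^1$. Lemma \ref{expand} gives
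\[
X_t-x_t=\int_0^t\big(b(X_s,\theta)-b(x_s,\theta)\big)ds+\e\int_0^t\sigma(a_s)\,dB_s+O(\kappa^2).
\]
The second term is $O(\kappa)$, so $|X-x|_0\le C\kappa$ by Gronwall's lemma. Hence $a-x$ is $O(\kappa)$ in $C^1$, and replacing $\sigma(a)$ by $\sigma(x)$ changes the right side by $O(\kappa^2)$. Replacing the first integrand by $J_s(X_s-x_s)$ changes it by $o(\kappa)$, because $\nabla_xb$ is uniformly continuous on compact sets. This error is $O(\kappa^2)$ if $b$ is $C^2$. Subtract $\e$ times \eqref{lin} and apply Gronwall's lemma again.
\end{proof}

\section{Construction of the maximum likelihood estimator}

We impose a condition on the noise in the observed coordinates.

\begin{assumption}\label{A3}
\begin{enumerate}[(a)]
\item $\pi\sigma(x)=\sigma_1(\pi x)$ for a function $\sigma_1:\R^k\to\R^{k\times r}$.
\item There is a bounded Lipschitz function $\sigma_1^+:\R^k\to\R^{r\times k}$ with $\sigma_1\sigma_1^+\sigma_1=\sigma_1$.
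\item If $\pi x=\pi x'$ and $\theta,\theta'\in\bar\Theta$, then $\pi[b(x',\theta')-b(x,\theta)]$ lies in the range of $\sigma_1(\pi x)$.
\end{enumerate}
\end{assumption}

Condition (a) is empty if $k=d$. Conditions (b) and (c) hold whenever $\sigma_1\sigma_1^*$ is uniformly positive definite, with $\sigma_1^+=\sigma_1^*(\sigma_1\sigma_1^*)^{-1}$. They also allow degenerate models, such as a completely observed second order equation in which the parameter and an elliptic noise act only on the velocity. No nondegeneracy is required in the hidden coordinates. Put $\Pi=\mathrm{Id}-\sigma_1^+\sigma_1$, so that $\sigma_1\Pi=0$. Assumptions \ref{A1}--\ref{A3} are in force from now on.

Fix $\e$, two parameters $\theta,\theta'\in\bar\Theta$ and a smooth path $g\in\Omega$ with $\e|\dot g|_\alpha\le1$. For $\omega\in\Omega_0$ consider the system
\begin{equation}\label{couple}
\begin{aligned}
dX&=b(X,\theta)\,dt+\e\sigma(X)\,d\bB, &X_0&=x_0^\theta,\\
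dX'&=\big(b(X',\theta')-\sigma(X')v\big)dt+\e\sigma(X')\,d\bB,\qquad &X_0'&=x_0^{\theta'},
\end{aligned}
\end{equation}
where
\begin{equation}\label{v}
v_t=\sigma_1^+(\pi X_t)\,\pi\big[b(X_t',\theta')-b(X_t,\theta)\big]+\e\,\Pi(\pi X_t)\dot g_t .
\end{equation}
By Lemma \ref{wp} it has a unique solution, and $X=X^{\e,\theta}$. Define the adapted shift
\[
h_t=\e^{-1}\int_0^tv_s\,ds,\qquad B'=B-h .
\]
The path $g$ is a free control, which will later be used to make the energy of $h$ nearly minimal. We write $h^-$ for the shift obtained from $(\theta',\theta,-g)$ in place of $(\theta,\theta',g)$.

\begin{lemma}\label{coupling}
On $\Omega_0$ we have $Y^{\e,\theta'}(B')=Y^{\e,\theta}(B)$ and $h^-(B')=-h(B)$.
\end{lemma}

\begin{proof}
On the subspace $\{(x,x'):\pi x=\pi x'\}$, Assumption \ref{A3} gives
\[
\pi\sigma(x')=\pi\sigma(x),\qquad \pi\big[b(x',\theta')-\sigma(x')v\big]=\pi b(x,\theta).
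\]
Thus all vector fields in \eqref{couple} are tangent to this subspace, which contains the initial point. Solving the system inside the subspace and using uniqueness, we get $\pi X'=\pi X$.

Since $h\in C^1$, we have $B'\in\Omega_0$, with lift $\bB'=T_{-h}\bB$. By the last assertion of Lemma \ref{wp},
\[
dX'=b(X',\theta')\,dt+\e\sigma(X')\,d\bB',\qquad dX=\big(b(X,\theta)+\sigma(X)v\big)dt+\e\sigma(X)\,d\bB'.
\]
The first equation shows that $X'=X^{\e,\theta'}(B')$. Because $\pi X=\pi X'$, exchanging $(X,\theta)$ with $(X',\theta')$ and replacing $g$ by $-g$ changes the sign of \eqref{v}. So $(X',X)$ solves \eqref{couple} for $(\theta',\theta,-g)$ with driver $\bB'$, and the corresponding control is $-v$.
\end{proof}

\begin{lemma}\label{size}
Put $D=X'-X$ and $\delta=|\theta-\theta'|+\e|\dot g|_\alpha$. There is a random variable $\Xi=\Xi(B)$ with finite moments of all orders, not depending on $\e,\theta,\theta',g$, such that
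\[
|D|_0+|v|_0+\e\|h\|_\cH\le\delta\,\Xi\qquad\text{on }\Omega_0 .
\]
If $\beta>0$, then also $|v|_\alpha\le\delta\,\Xi$.
\end{lemma}

\begin{proof}
Let $N=N(\bB)\ge N(\e\bB)$, and let $A,A'$ be the integrated drifts in \eqref{couple}. By \eqref{sup} and Assumption \ref{A1},
\begin{equation}\label{drifts}
|X|_0+|X'|_0+|\dot A|_0+|\dot A'|_0\le CN,\qquad |v_t|+|\dot A_t'-\dot A_t|\le C\big(|D_t|+\delta N^\nu\big).
\end{equation}
We can therefore divide $[0,T]$ into at most $CN$ intervals on which $\|\bB\|_p$, $\|A\|_1$ and $\|A'\|_1$ are at most $1$. If $t$ belongs to such an interval with left endpoint $s$, then \eqref{R2} gives
\[
|D_t|\le C|D_s|+C\int_s^t|D_z|\,dz+C\delta N^\nu .
\]
By Gronwall's lemma $|D_t|\le C(|D_s|+\delta N^\nu)$. Since $|D_0|\le C\delta$, iteration over the intervals yields $|D|_0+|v|_0\le C\delta e^{CN}$.

On a subinterval $[s,t]$ of one of these intervals, $\varpi\le C([\bB]_\alpha+N)(t-s)^\alpha$. Apply \eqref{R1} and \eqref{R2} there, and split a general interval into at most $CN$ such pieces. This gives
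\[
|X|_\alpha+|X'|_\alpha\le CN^2(1+[\bB]_\alpha),\qquad |D|_\alpha\le C\delta e^{CN}(1+[\bB]_\alpha).
\]
If $\beta>0$, write
\[
b(X',\theta')-b(X,\theta)=\int_0^1\nabla_{(x,\theta)}b\big(X+zD,\theta+z(\theta'-\theta)\big)\,dz\ (D,\theta'-\theta).
\]
The bound on the second derivatives of $b$ and the Lipschitz property of $\sigma_1^+$ and $\Pi$ now give $|v|_\alpha\le C\delta e^{CN}(1+[\bB]_\alpha)$. In both cases $\e\|h\|_\cH\le C|v|_\beta$ by \eqref{CMbound}. We take $\Xi=Ce^{CN}(1+[\bB]_\alpha)$, which has all moments by Proposition \ref{lift} and Lemma \ref{greedy}.
\end{proof}

Put $Q=K^{-1}h$ and
\begin{equation}\label{L}
L=\exp\Big(\int_0^TQ_t^*\,dW_t-\frac12\int_0^T|Q_t|^2dt\Big).
\end{equation}
The invertibility of the shift allows us to dispense with Novikov's condition.

\begin{lemma}\label{mart}
$EL=1$, and $B'$ has law $P$ under $\tilde P=L\cdot P$.
\end{lemma}

\begin{proof}
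Let $\tau_n=T\wedge\inf\{t:\int_0^t|Q_s|^2ds\ge n\}$, and let $L_n$ be defined by \eqref{L} with $Q1_{[0,\tau_n]}$ in place of $Q$. By Girsanov's theorem, $B^n=B-K(Q1_{[0,\tau_n]})$ has law $P$ under the equivalent probability $P_n=L_n\cdot P$. In particular $B^n\in\Omega_0$ almost surely. The paths $B^n$ and $B'$ agree on $[0,\tau_n]$. The functional $Q^-=K^{-1}h^-$ is nonanticipative on $\Omega_0$, so Lemma \ref{coupling} gives $Q^-(B^n)=Q^-(B')=-Q(B)$ on $(0,\tau_n]$. Therefore
\[
P_n(\tau_n<T)\le P_n\big(\|h^-(B^n)\|_\cH^2\ge n\big)=P\big(\|h^-\|_\cH^2\ge n\big)\longrightarrow0 .
\]
Hence $1\ge EL\ge E[L_n1_{\{\tau_n=T\}}]\to1$. The second claim is Girsanov's theorem.
\end{proof}

Let $P^\e_\theta$ be the law of $(Y_t^{\e,\theta})_{t\in\TT_\e}$, and let $\cG_{\e,\theta}$ be the $\sigma$-field that these variables generate on $\Omega$. Fix any reference point $\theta_*\in\Theta$.

\begin{theorem}\label{likelihood}
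Under Assumptions \ref{A1}--\ref{A3}, the measures $P_\theta^\e$, $\theta\in\bar\Theta$, are mutually equivalent. For every $g$ as above,
\begin{equation}\label{RN}
\frac{dP^\e_{\theta'}}{dP^\e_\theta}(Y^{\e,\theta})=E[L\mid\cG_{\e,\theta}] .
\end{equation}
The densities $\Lambda_\e(\theta)=dP_\theta^\e/dP_{\theta_*}^\e$ have a version that is continuous on $\bar\Theta$, and for every integer $j\ge2$,
\begin{equation}\label{Lip}
\int\big|\Lambda_\e(\theta')^{1/j}-\Lambda_\e(\theta)^{1/j}\big|^j\,dP_{\theta_*}^\e\le C_j\,\e^{-j}|\theta'-\theta|^j .
\end{equation}
\end{theorem}

\begin{proof}
For a bounded measurable function $\phi$ of the data, Lemmas \ref{coupling} and \ref{mart} give
\[
\int\phi\,dP^\e_{\theta'}=E\big[L\,\phi(Y^{\e,\theta'}(B'))\big]=E\big[L\,\phi(Y^{\e,\theta})\big].
\]
This proves \eqref{RN}, and equivalence follows since $L>0$.

The function $\psi(z)=|1-z^{1/j}|^j$ is convex on $[0,\infty)$, because its derivative $\operatorname{sgn}(z-1)|1-z^{-1/j}|^{j-1}$ is increasing. By \eqref{RN} and Jensen's inequality, the left side of \eqref{Lip} is at most $E\psi(L)$, where we take $g=0$. As $\psi(z)\le1+z$, we may assume that $a=|\theta'-\theta|/\e\le1$. The inequality $\psi(z)\le(1+z)|\log z|^j$ gives
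\[
E\psi(L)\le E|\log L|^j+\tilde E|\log L|^j .
\]
By Lemma \ref{size}, $\|Q\|_{L^2}\le a\,\Xi(B)$. So the first term is at most $C_ja^j$ by the Burkholder--Davis--Gundy inequality. Under $\tilde P$ the process $\tilde W=W-\int_0^\cdot Q\,dt$ is a Brownian motion, and $\log L=\int_0^TQ^*d\tilde W+\frac12\|Q\|_{L^2}^2$. Moreover $\|Q\|_{L^2}=\|h^-(B')\|_\cH\le a\,\Xi(B')$, and $B'$ has law $P$. So the second term obeys the same bound, which proves \eqref{Lip}.

Extend $\Lambda_\e$ to $\R^m$ by composing it with the nearest point projection onto $\bar\Theta$. This preserves \eqref{Lip}, and Kolmogorov's criterion with $j>m$ gives a continuous version.
\end{proof}

Using the continuous version, we define the MLE as any measurable choice of
\[
\hat\theta_\e\in\argmax_{\theta\in\bar\Theta}\Lambda_\e(\theta).
\]

To describe its limit, fix $\theta_0\in\Theta$ and write $G=G_{\theta_0}$. For $u\in\R^m$ let
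\[
\cH_u=\{h\in\cH:\ Gh=\nabla_\theta y^{\theta_0}u\}.
\]
These are the controls that have, to first order, the same effect on the observed path as a change of the parameter in direction $u$. The set $\cH_u$ is a closed affine subspace, and it is nonempty by Lemma \ref{dense} below. Its element of least norm, $h_u$, is its unique element orthogonal to $\cH_0$, and so is linear in $u$. Define a symmetric matrix $\Gamma$ and a random vector $\Delta\sim N(0,\Gamma)$ by
\begin{equation}\label{Gamma}
u^*\Gamma u=\|h_u\|_\cH^2=\min_{h\in\cH_u}\|h\|_\cH^2,\qquad u^*\Delta=\mathcal I(h_u).
\end{equation}
The identifiability conditions involve only the noiseless output.

\begin{assumption}\label{A4}
The path $\nabla_\theta y^{\theta_0}u$ is not identically zero for any $u\ne0$. Equivalently, $\Gamma$ is positive definite.
\end{assumption}

\begin{assumption}\label{A5}
The paths $y^\theta$ and $y^{\theta_0}$ are different for every $\theta\in\bar\Theta\setminus\{\theta_0\}$.
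\end{assumption}

To obtain locally uniform statements, we take limits along arbitrary sequences $\e\to0$, $\theta_\e\to\theta_0$, and evaluate all statistics at $Y^{\e,\theta_\e}$. The choice $\theta_\e=\theta_0$ is included. Put
\[
\UU_\e=\e^{-1}(\bar\Theta-\theta_\e),\qquad \ZZ_\e(u)=\frac{\Lambda_\e(\theta_\e+\e u)}{\Lambda_\e(\theta_\e)}\quad(u\in\UU_\e),\qquad \hat u_\e=\e^{-1}(\hat\theta_\e-\theta_\e).
\]

\begin{theorem}\label{main}
Let \eqref{Hurst}, \eqref{mesh} and Assumptions \ref{A1}--\ref{A5} hold, and let $\xi\sim N(0,\Gamma^{-1})$.
\begin{enumerate}[(i)]
\item The model is locally asymptotically normal with rate $\e$ and Fisher information $\Gamma$. More precisely, $E[\Delta\mid\cG_{\e,\theta_\e}]\to\Delta$ in $L^1(P)$, and for every $u\in\R^m$,
\[
\ZZ_\e(u)\longrightarrow\ZZ(u):=\exp\big(u^*\Delta-\tfrac12u^*\Gamma u\big)\qquad\text{in }L^1(P).
\]
\item $\hat u_\e\to\Gamma^{-1}\Delta$ in probability, so $\hat u_\e\xrightarrow{d}\xi$. There are $c_1,C>0$, not depending on the sequence, such that for small $\e$,
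\begin{equation}\label{tail}
P(|\hat u_\e|\ge R)\le Ce^{-2c_1R^2}\qquad\text{for all }R>0 .
\end{equation}
Moreover $Ef(\hat u_\e)\to Ef(\xi)$ for every continuous $f$ with $f(u)=O(e^{c_1|u|^2})$.
\item Let $f$ be as in (ii), nonnegative and even, with convex sublevel sets. Then
\[
\lim_{\delta\to0}\limsup_{\e\to0}\sup_{|\theta-\theta_0|<\delta}\int f\big(\e^{-1}(\hat\theta_\e-\theta)\big)\,dP_\theta^\e=Ef(\xi).
\]
For any other estimator the left side is at least $Ef(\xi)$, even with $\liminf$ in place of $\limsup$.
\end{enumerate}
\end{theorem}

The likelihood \eqref{RN} is in general hard to evaluate, so we also give an explicit estimator. It is a regularized version of the classical one-step correction, used for linear Brownian systems in \cite{KZ}. For a path $f$, let $(S_\e f)_t$ be the value of $f$ at the point of $\TT_\e$ nearest to $t$, the earlier one in case of a tie. We regard $S_\e f$ as an element of $L^2=L^2([0,T],\R^k)$. Let $\Sigma_\theta$ be the covariance operator of the Gaussian element $S_\e G_\theta B$ of $L^2$. Define linear maps $\R^m\to L^2$ by
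\[
M_\theta=S_\e\nabla_\theta y^\theta,\qquad \Phi_\theta=(\Sigma_\theta+\e^{1/4}\mathrm{Id})^{-1}M_\theta .
\]
Given data $Y$, let $\bar\theta$ be a measurable minimizer of $\|S_\e(Y-y^\theta)\|_{L^2}$ over $\bar\Theta$. Let $\tilde\theta_\e$ be the point of $\bar\Theta$ nearest to
\begin{equation}\label{onestep}
\bar\theta+(\Phi_{\bar\theta}^*M_{\bar\theta})^{-1}\Phi_{\bar\theta}^*S_\e(Y-y^{\bar\theta}),
\end{equation}
with $\tilde\theta_\e=\bar\theta$ if the matrix is singular. On a finite grid these operators are matrices, and no iterated integral or filter has to be computed.

\begin{theorem}\label{explicit}
In addition to the hypotheses of Theorem \ref{main}, let $b$ and $\theta\mapsto x_0^\theta$ be $C^2$. Then $\e^{-1}(\tilde\theta_\e-\theta_\e)\to\Gamma^{-1}\Delta$ in $L^j(P)$ for every $j\ge1$. In particular, $\tilde\theta_\e$ attains the bound of Theorem \ref{main}(iii) for losses of polynomial growth.
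\end{theorem}

\begin{remark}\label{compare}
In the setting of \cite{Nak} we have $k=d=r$, $\TT_\e=[0,T]$, a known initial value and $\sigma_1^+=\sigma^{-1}$. Then $\Pi=0$ and $X'=X$. By Proposition \ref{CM}(iii), $\log L$ is the difference $\mathbb L_{H,\e}(\theta')-\mathbb L_{H,\e}(\theta)$ of the contrast used there. By \cite[Lemma 3]{Nak} it is a function of the data, so the conditioning in \eqref{RN} has no effect and the estimator of \cite{Nak} is $\hat\theta_\e$. The set $\cH_u$ consists of the single path $\int_0^\cdot\sigma(x_s^{\theta_0})^{-1}\nabla_\theta b(x_s^{\theta_0},\theta_0)u\,ds$, so $\Gamma$ is the matrix $\Gamma_H(\theta_0)$ of that paper. Its Assumption 6 is our Assumption \ref{A4}. Its Assumption 7 implies our Assumption \ref{A5}, since $x^\theta=x^{\theta_0}$ forces $b(x^{\theta_0},\theta)=b(x^{\theta_0},\theta_0)$. Thus Theorem \ref{main}(ii) contains \cite[Theorem 2]{Nak}.
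\end{remark}

\begin{remark}
For $r>d$, the formula of \cite{Nak} with the pseudo-inverse $\sigma^*(\sigma\sigma^*)^{-1}$ does not in general give the Fisher information. Take $k=d=1$, $\sigma=(1,1)$, $x_0^\theta=0$ and $b=\theta$. The squared norm of the path $t\mapsto t$ in the Cameron--Martin space of $B^i$ is $\gamma_i=c(H_i)T^{2-2H_i}$. That formula would give $(\gamma_1+\gamma_2)/4$. By \eqref{Gamma}, $\Gamma\le\min(\gamma_1,\gamma_2)$, which is smaller if $H_1\ne H_2$ and $T$ is large.
\end{remark}

\begin{remark}
For equal indices and $r\ge2$, $H>1/4$ is the range in which piecewise linear approximation produces a lift \cite{CQ}. The second condition in \eqref{Hurst} cannot be dropped either. Suppose that $H_2\ge H_1+1/2$ and that we observe continuously
\[
X^1_t=\theta t+\e B_t^1,\qquad X_t^2=\theta\int_0^tX_s^1\,ds+\e B_t^2 .
\]
If the laws for two values of $\theta$ were equivalent, conditioning on $X^1$ and the Cameron--Martin theorem would give $X^1\in I_{0+}^{H_2-1/2}(L^2)$ almost surely. This implies $\int_0^{T-t}|X^1_{s,s+t}|^2ds=o(t^{2H_2-1})=o(t^{2H_1})$ as $t\to0$. But this integral divided by $t^{2H_1}$ tends to $\e^2T$ in probability. So Theorem \ref{likelihood} fails in this example.
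\end{remark}

\section{Proof of Theorem \ref{main}}

We begin with the linearization of \eqref{couple}. For $\theta\in\Theta$, $u\in\R^m$ and a smooth $g\in\Omega$, let $(\eta,h)$ solve the linear system
\begin{equation}\label{linsys}
\begin{aligned}
\dot\eta&=J^\theta\eta+\nabla_\theta b(x^\theta,\theta)u-\sigma(x^\theta)\dot h, &\eta_0&=\nabla_\theta x_0^\theta u,\\
\dot h&=\sigma_1^+(y^\theta)\,\pi\big[J^\theta\eta+\nabla_\theta b(x^\theta,\theta)u\big]+\Pi(y^\theta)\dot g,\qquad &h_0&=0 .
\end{aligned}
\end{equation}
Write $h=\Psi_\theta(u,g)$. This path is linear in $(u,g)$ and satisfies $|\dot h|_\beta<\infty$, so it belongs to $\cH$.

The next lemma is the reason why the couplings detect the exact Fisher information. When the Hurst indices differ, multiplying $\dot h$ by a matrix such as $\Pi$ need not preserve $\cH$. We get around this with a commutator estimate of Friedrichs type.

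\begin{lemma}\label{dense}
For $\theta\in\Theta$ we have $G_\theta\Psi_\theta(u,g)=\nabla_\theta y^\theta u$. The paths $\Psi_{\theta_0}(u,g)$, with $g$ smooth, are dense in $\cH_u$.
\end{lemma}

\begin{proof}
Let $z\in\ker\pi$. Differentiating Assumption \ref{A3}(c) at $(x_t^\theta,\theta)$ in the direction $(z,u)$ shows that $\pi[J_t^\theta z+\nabla_\theta b(x_t^\theta,\theta)u]$ lies in the range of $\sigma_1(y_t^\theta)$. Hence the equation for $\eta$, with $\dot h$ substituted, leaves $\ker\pi$ invariant. As $\pi\eta_0=0$, we get $\pi\eta=0$. On the other hand $\eta=\nabla_\theta x^\theta u-\zeta_\theta(h)$, since both sides solve the same linear equation. This proves the first claim.

We now take $\theta=\theta_0$ and drop it from the notation. By linearity it suffices to approximate a given $h\in\cH_0$ by paths $\Psi(0,g)$. Put $a_t=\sigma_1(y_t)$ and $f=-\pi J\zeta(h)$. The relation $Gh=0$ reads
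\begin{equation}\label{constraint}
\int_0^ta_s\,dh_s=\int_0^tf_s\,ds .
\end{equation}
Here $a$ is $C^1$, and $f$ is continuous with $f_0=0$. If $\beta>0$, then $f$ is $\alpha$-H\"older. Extend $h$ and $f$ by zero, and $a$ by $a_0$, to negative times.

Let $\rho$ be a smooth probability density supported in $(0,1)$, and put $\rho_n=n\rho(n\,\cdot)$ and $g^n=\rho_n*h$. This one-sided convolution commutes with the operators $I_{0+}^{H_i+1/2}$, so $g^n\to h$ in $\cH$ by Proposition \ref{CM}(i). Since $\dot g^n_t=\int\rho_n(t-s)\,dh_s$, equation \eqref{constraint} gives
\[
a\dot g^n=\rho_n*f+c^n,\qquad c_t^n=\int(a_t-a_s)\rho_n(t-s)\,dh_s .
\]
If $\phi$ is Lipschitz and vanishes outside $[t-1/n,t]$, then
\[
\Big|\int\phi_s\,dh_s\Big|=\Big|\int\dot\phi_s(h_s-h_t)\,ds\Big|\le|h|_\alpha\, n^{-\alpha}\int|\dot\phi_s|\,ds .
\]
For $\phi_s=(a_t-a_s)\rho_n(t-s)$ the last integral is $O(1)$. For the derivative of this function with respect to $t$ it is $O(n)$. Thus $|c^n|_0=O(n^{-\alpha})$ and $|\dot c^n|_0=O(n^{1-\alpha})$, whence $|c^n|_\beta=O(n^{\beta-\alpha})$. Also $\rho_n*f\to f$ and $\pi J\zeta(g^n)\to-f$ in $|\cdot|_\beta$. Consequently
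\[
r^n:=a\dot g^n+\pi J\zeta(g^n)\longrightarrow0\qquad\text{in }|\cdot|_\beta .
\]
Put $e^n=\Psi(0,g^n)-g^n$. In \eqref{linsys} with $u=0$ and $g=g^n$ we have $\eta=-\zeta(g^n+e^n)$, so
\[
\dot e^n=-\sigma_1^+(y)\big[r^n+\pi J\zeta(e^n)\big].
\]
Since $|\zeta(e^n)_t|\le C\int_0^t|\dot e_s^n|ds$, Gronwall's lemma gives $|\dot e^n|_0\to0$. Then $\zeta(e^n)\to0$ in $C^1$, and the last display gives $|\dot e^n|_\beta\to0$. By \eqref{CMbound}, $\Psi(0,g^n)=g^n+e^n\to h$ in $\cH$.
\end{proof}

\begin{lemma}\label{limit}
Fix $u\in\R^m$ and a smooth $g\in\Omega$. For small $\e$, let $L_\e$ be the density \eqref{L} for $(\theta_\e,\theta_\e+\e u,g)$. Then $L_\e\to\cE(\Psi_{\theta_0}(u,g))$ in $L^1(P)$.
\end{lemma}

\begin{proof}
Denote the shift by $h^\e$, and use the notation of Lemma \ref{size} and its proof. Fix $\omega\in\Omega_0$. The error terms below are uniform in $t$ and may depend on $\omega,u,g$. We write $x,y,J$ for the objects at $\theta_0$.

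Since $\delta=O(\e)$, Lemma \ref{size} and \eqref{drifts} show that $D$, $v$ and $\dot A'-\dot A$ are $O(\e)$. In particular $\sigma(X_0'+A')-\sigma(X_0+A)$ is $O(\e)$ in $C^1$. Apply Lemma \ref{expand} to $X$ and to $X'$ and subtract. The result is
\[
D_t=D_0+A_t'-A_t+O(\e^2).
\]
By Lemma \ref{small}, $X\to x$ uniformly. Since $b$ is $C^1$, the path $\eta^\e=D/\e$ therefore satisfies
\begin{align*}
\eta_t^\e&=\nabla_\theta x_0^{\theta_0}u+\int_0^t\big[J_s\eta_s^\e+\nabla_\theta b(x_s,\theta_0)u-\sigma(x_s)\dot h_s^\e\big]ds+o(1),\\
\dot h_t^\e&=\sigma_1^+(y_t)\,\pi\big[J_t\eta_t^\e+\nabla_\theta b(x_t,\theta_0)u\big]+\Pi(y_t)\dot g_t+o(1).
\end{align*}
Comparison with \eqref{linsys} and Gronwall's lemma give $|\dot h^\e-\dot h|_0\to0$, where $h=\Psi_{\theta_0}(u,g)$. If $\beta>0$, then $|\dot h^\e|_\alpha$ is bounded by Lemma \ref{size}, and interpolation gives $|\dot h^\e-\dot h|_\beta\to0$.

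Thus $\|K^{-1}h^\e-K^{-1}h\|_{L^2}\to0$ almost surely. The It\^o integrals in \eqref{L} then converge in probability, so $L_\e\to\cE(h)$ in probability. All these variables are nonnegative with mean $1$, and Scheff\'e's lemma gives convergence in $L^1$.
\end{proof}

We abbreviate $\cG_\e=\cG_{\e,\theta_\e}$.

\begin{lemma}\label{visible}
If $V$ is an integrable function of $\Delta$, then $E[V\mid\cG_\e]\to V$ in $L^1(P)$.
\end{lemma}

\begin{proof}
Each $w\mapsto(Gw)_t^i$ is a continuous linear functional on $\Omega$. Hence $(GB)_t^i=\mathcal I(\gamma_{t,i})$, where $\gamma_{t,i}\in\cH$ represents the restriction of this functional to $\cH$. The closed span of the $\gamma_{t,i}$ is $\cH_0^\perp$, which contains every $h_u$. So $\Delta$ is measurable with respect to $GB$, up to null sets.

Conditional expectation is a contraction of $L^1$. It is therefore enough to prove the convergence for $V=\phi(GB)$, where $\phi$ is a bounded continuous function of the values at finitely many times. By Lemma \ref{small} and \eqref{mesh}, the $\cG_\e$-measurable path $\e^{-1}S_\e(Y^{\e,\theta_\e}-y^{\theta_\e})$ converges uniformly to $GB$ on $\Omega_0$. Let $V_\e$ be the value of $\phi$ at this path. Then $E|E[V\mid\cG_\e]-V|\le2E|V-V_\e|\to0$.
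\end{proof}

\begin{lemma}\label{separate}
There is $c_0>0$ such that, whenever $\e+|\theta-\theta_0|\le c_0$,
\begin{equation}\label{ident}
\|S_\e(y^{\theta'}-y^\theta)\|_{L^2}\ge c_0|\theta'-\theta|\qquad\text{for all }\theta'\in\bar\Theta .
\end{equation}
Moreover, if $\e+|\theta_\e-\theta_0|\le c_0$, then $E\,\ZZ_\e(u)^{1/2}\le Ce^{-c|u|^2}$ for all $u\in\UU_\e$.
\end{lemma}

\begin{proof}
If there is no such $c_0$, we can find $\e_n\to0$, $\theta_n\to\theta_0$ and $\theta_n'\ne\theta_n$ with
\[
\|S_{\e_n}(y^{\theta_n'}-y^{\theta_n})\|_{L^2}=o(|\theta_n'-\theta_n|).
\]
Passing to a subsequence, we may assume that $\theta_n'\to\theta'$ and $(\theta_n'-\theta_n)/|\theta_n'-\theta_n|\to u$. By \eqref{mesh}, if continuous paths $f^n$ converge uniformly to $f$, then so do $S_{\e_n}f^n$. If $\theta'\ne\theta_0$ we obtain $y^{\theta'}=y^{\theta_0}$, contrary to Assumption \ref{A5}. If $\theta'=\theta_0$ we obtain $\nabla_\theta y^{\theta_0}u=0$, contrary to Assumption \ref{A4}.

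Now let $\theta=\theta_\e$ and $\theta'=\theta+\e u$, and let $\mathcal A$ be the set of data $Y$ with $\|S_\e(Y-y^\theta)\|_{L^2}<c_0\e|u|/2$. The Cauchy--Schwarz inequality gives
\[
E\,\ZZ_\e(u)^{1/2}\le P_\theta^\e(\mathcal A^c)^{1/2}+P_{\theta'}^\e(\mathcal A)^{1/2}.
\]
By \eqref{ident} and Lemma \ref{small}, both probabilities are at most $P(\kappa+\kappa^p\ge c\e|u|)$, where $\kappa=\e\|\bB\|_p$. Since $\e|u|\le\operatorname{diam}\Theta$, this event implies $\kappa\ge c'\e|u|$ for some $c'>0$, that is, $\|\bB\|_p\ge c'|u|$. Proposition \ref{lift} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Fix $u$ and note that $\ZZ(u)=\cE(h_u)$. For every smooth $g$ and small $\e$, \eqref{RN} gives $\ZZ_\e(u)=E[L_\e\mid\cG_\e]$. Hence
\[
E|\ZZ_\e(u)-\ZZ(u)|\le E|L_\e-\cE(h_u)|+E\big|E[\ZZ(u)\mid\cG_\e]-\ZZ(u)\big| .
\]
By Lemmas \ref{limit} and \ref{visible}, the right side tends to $E|\cE(\Psi_{\theta_0}(u,g))-\cE(h_u)|$. The left side does not depend on $g$, and by Lemma \ref{dense} this limit can be made arbitrarily small. The assertion on $\Delta$ is contained in Lemma \ref{visible}.

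(ii) Let $j=2m+1$. Define $F_\e=\ZZ_\e^{1/j}$ on $\UU_\e$, and extend it to $\R^m$ through the nearest point projection onto this closed convex set. By \eqref{Lip},
\[
E|F_\e(u)-F_\e(u')|^j\le C|u-u'|^j .
\]
Let $\mathcal C$ be a unit cube, and let $\Omega_{\mathcal C}$ be the $\frac12$-H\"older seminorm of $F_\e$ on $\mathcal C$. Since $1/2<1-m/j$, Kolmogorov's criterion gives $E\,\Omega_{\mathcal C}^j\le C$, uniformly in $\e$ and $\mathcal C$.

Let $\varrho$ be the distance from $\mathcal C$ to the origin. For $s\in(0,1]$ choose an $s$-net in $\mathcal C\cap\UU_\e$ with at most $Cs^{-m}$ points. If $\ZZ_\e\ge1$ somewhere on $\mathcal C\cap\UU_\e$, then either $F_\e\ge1/2$ at a point of the net, or $\Omega_{\mathcal C}s^{1/2}\ge1/2$. By Lemma \ref{separate} and Markov's inequality,
\[
P\Big(\sup_{\mathcal C\cap\UU_\e}\ZZ_\e\ge1\Big)\le Cs^{-m}e^{-c\varrho^2}+Cs^{j/2}.
\]
The choice $s=e^{-c\varrho^2/(2m)}$ bounds the right side by $Ce^{-c\varrho^2/2}$. Since $\ZZ_\e(\hat u_\e)\ge\ZZ_\e(0)=1$, summation over the lattice cubes meeting $\{|u|\ge R\}$ proves \eqref{tail}.

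By (i) and the bound on the H\"older seminorms, $F_\e\to F:=\ZZ^{1/j}$ uniformly on balls, in probability. The maximizer of $F$ is $\hat u=\Gamma^{-1}\Delta$, and $F(\hat u)\ge1$. If $|\hat u_\e|,|\hat u|\le R$, then
\[
1-\exp\Big(-\frac1{2j}(\hat u_\e-\hat u)^*\Gamma(\hat u_\e-\hat u)\Big)\le F(\hat u)-F(\hat u_\e)\le2\sup_{|u|\le R}|F_\e(u)-F(u)| .
\]
Together with \eqref{tail}, this gives $\hat u_\e\to\hat u$ in probability. By \eqref{tail} the variables $f(\hat u_\e)$ are uniformly integrable, so their means converge.

(iii) The equality holds because (ii) holds along all sequences $\e\to0$, $\theta_\e\to\theta_0$. The lower bound is H\'ajek's local asymptotic minimax theorem \cite{Haj}, see also \cite[Theorem 3.11.5]{VW}. It states that in a locally asymptotically normal model with nonsingular information $\Gamma$, the local asymptotic maximal risk of every estimator, for a loss of the stated shape, is at least $Ef(\xi)$. It applies by (i).
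\end{proof}

\section{Proof of Theorem \ref{explicit}}

Write $\theta=\theta_\e$, $Y=Y^{\e,\theta_\e}$ and $\lambda=\e^{1/4}$.

\begin{lemma}\label{ridge}
$\Phi_\theta^*M_\theta\to\Gamma$, and $\Phi_\theta^*S_\e G_\theta B\to\Delta$ in every $L^j(P)$.
\end{lemma}

\begin{proof}
Regard $\bar G_\e=S_\e G_\theta$ and $G$ as operators $\cH\to L^2$. Then $\Sigma_\theta=\bar G_\e\bar G_\e^*$. Since $G$ maps the unit ball of $\cH$ to a set bounded in $|\cdot|_\alpha$, condition \eqref{mesh} and continuity in $\theta$ give $\bar G_\e\to G$ in norm. So $\sA_\e=\bar G_\e^*\bar G_\e$ converges in norm to $\sA=G^*G$.

Let $\mathsf F_\e=(\sA_\e+\lambda)^{-1}\sA_\e$, which is a contraction of $\cH$. Fix $u$. By the spectral theorem, for $\lambda\le\lambda_0$,
\[
\|h_u-\mathsf F_\e h_u\|_\cH\le\|\lambda_0(\sA_\e+\lambda_0)^{-1}h_u\|_\cH\xrightarrow[\e\to0]{}\|\lambda_0(\sA+\lambda_0)^{-1}h_u\|_\cH .
\]
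The limit tends to $0$ with $\lambda_0$, because $h_u$ is orthogonal to $\ker\sA=\cH_0$. Hence $\mathsf F_\e h_u\to h_u$.

For fixed $g$, the time derivative of $\Psi_\theta(u,g)$ is continuous in $\theta$ for $|\cdot|_0$ and uniformly Lipschitz in time. By interpolation and \eqref{CMbound}, $\Psi_\theta(u,g)\to\Psi_{\theta_0}(u,g)$ in $\cH$. Lemma \ref{dense} and a diagonal argument therefore provide deterministic $h^\e\to h_u$ in $\cH$ with $\bar G_\e h^\e=M_\theta u$. It follows that
\[
\bar G_\e^*\Phi_\theta u=\mathsf F_\e h^\e\to h_u,\qquad u^*\Phi_\theta^*M_\theta u=\langle\mathsf F_\e h^\e,h^\e\rangle_\cH\to u^*\Gamma u .
\]
The matrix $\Phi_\theta^*M_\theta$ is symmetric, and $u^*\Phi_\theta^*S_\e G_\theta B=\mathcal I(\bar G_\e^*\Phi_\theta u)$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
The event $\{\|\bB\|_p>\e^{-1/8}\}$ has probability at most $C\exp(-c\e^{-1/4})$, and $|\tilde\theta_\e-\theta|\le\operatorname{diam}\Theta$. Its contribution is therefore negligible in every $L^j$. We work on its complement, where $\kappa=\e\|\bB\|_p\le\e^{7/8}$.

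By \eqref{ident}, the definition of $\bar\theta$ and Lemma \ref{small},
\[
c_0|\bar\theta-\theta|\le2\|S_\e(Y-y^\theta)\|_{L^2}\le C\kappa .
\]
Under the $C^2$ hypothesis, $\nabla_\theta y^\theta$ and $G_\theta$ are Lipschitz in the parameter. Hence so are $M_\theta$ and $\Sigma_\theta$, uniformly in $\e$. We have $\|\Phi_{\bar\theta}\|\le C\lambda^{-1}$, and the resolvent identity gives $\|\Phi_{\bar\theta}-\Phi_\theta\|\le C\kappa\lambda^{-2}$. Thus
\[
\Phi_{\bar\theta}^*M_{\bar\theta}=\Phi_\theta^*M_\theta+O(\e^{3/8}).
\]
By Lemma \ref{ridge} this matrix tends to $\Gamma$, uniformly on the event considered. Lemma \ref{small} and Taylor's formula give
\[
S_\e(Y-y^{\bar\theta})=\e S_\e G_\theta B-M_{\bar\theta}(\bar\theta-\theta)+O(\kappa^2).
\]
Apply $\Phi_{\bar\theta}^*$, and use $\|\e S_\e G_\theta B\|_{L^2}\le C\kappa$ and $\kappa^2\lambda^{-2}\le\e^{5/4}$. We find that \eqref{onestep} equals
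\[
\theta+\e\,(\Phi_{\bar\theta}^*M_{\bar\theta})^{-1}\big(\Phi_\theta^*S_\e G_\theta B+O(\e^{1/4})\big),
\]
with a deterministic constant in the error term. Projection onto $\bar\Theta$ does not increase the distance to $\theta$, and it has no effect with probability tending to $1$. The theorem now follows from Lemma \ref{ridge}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACM} C. Amorino, L. Coutin and N. Marie. Fixed-point estimation of the drift parameter in stochastic differential equations driven by rough multiplicative fractional noise. arXiv:2507.09787, 2025.

\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130 (2006), 223--233.

\bibitem{CLL} T. Cass, C. Litterer and T. Lyons. Integrability and tail estimates for Gaussian rough differential equations. \emph{Ann. Probab.} 41 (2013), 3026--3050.

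\bibitem{Chi} K. Chiba. LAN property for stochastic differential equations driven by fractional Brownian motion of Hurst parameter $H\in(1/4,1/2)$. arXiv:1804.04108, 2018.

\bibitem{CQ} L. Coutin and Z. Qian. Stochastic analysis, rough path analysis and fractional Brownian motions. \emph{Probab. Theory Related Fields} 122 (2002), 108--140.

\bibitem{DU} L. Decreusefond and A. S. \"Ust\"unel. Stochastic analysis of the fractional Brownian motion. \emph{Potential Anal.} 10 (1999), 177--214.

\bibitem{FVemb} P. Friz and N. Victoir. A variation embedding theorem and applications. \emph{J. Funct. Anal.} 239 (2006), 631--637.

\bibitem{FV} P. Friz and N. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{GY} A. Gloter and N. Yoshida. Drift estimation for rough processes under small noise asymptotic: QMLE approach. arXiv:2510.09028, 2025.

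\bibitem{Haj} J. H\'ajek. Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1 (1972), 175--194.

\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{JL} M. R. James and F. Le Gland. Consistent parameter estimation for partially observed diffusions with small noise. \emph{Appl. Math. Optim.} 32 (1995), 47--72.

\bibitem{Kut} Yu. A. Kutoyants. \emph{Identification of Dynamical Systems with Small Noise}. Kluwer, 1994.

\bibitem{KZ} Yu. A. Kutoyants and L. Zhou. On parameter estimation of the hidden Gaussian process in perturbed SDE. \emph{Electron. J. Stat.} 15 (2021), 211--234.

\bibitem{LY} L. Le Cam and G. L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16 (1988), 483--520.

\bibitem{LNT} Y. Liu, E. Nualart and S. Tindel. LAN property for stochastic differential equations with additive fractional noise and continuous time observation. \emph{Stochastic Process. Appl.} 129 (2019). arXiv:1509.00003.

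\bibitem{Nak} S. Nakajima. The maximum likelihood type estimator of SDEs with fractional Brownian motion under small noise asymptotics in the rough case. arXiv:2406.07804, 2024.

\bibitem{NNS} S. Nakajima, S. Nakamura and Y. Shimizu. Least squares estimators for discretely observed stochastic processes driven by small fractional noise. arXiv:2201.08462, 2022.

\bibitem{NS1} S. Nakajima and Y. Shimizu. Parameter estimation of stochastic differential equation driven by small fractional noise. arXiv:2201.00372, 2022.

\bibitem{NS2} S. Nakajima and Y. Shimizu. Asymptotic inference for stochastic differential equations driven by fractional Brownian motion. \emph{Jpn. J. Stat. Data Sci.} 6 (2023).

\bibitem{NO} D. Nualart and Y. Ouknine. Regularization of differential equations by fractional noise. \emph{Stochastic Process. Appl.} 102 (2002), 103--116.

\bibitem{Pic} J. Picard. Efficiency of the extended Kalman filter for nonlinear systems with small noise. \emph{SIAM J. Appl. Math.} 51 (1991), 843--885.

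\bibitem{RS} S. Riedel and M. Scheutzow. Rough differential equations with unbounded drift term. \emph{J. Differential Equations} 262 (2017), 283--312.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
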